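\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb R}
\newcommand{\Om}{\Omega}
\newcommand{\om}{\omega}
\newcommand{\eps}{\epsilon}
\newcommand{\cH}{\mathcal H}
\newcommand{\cC}{\mathcal C}
\newcommand{\cO}{\mathcal O}
\newcommand{\bn}{\mathbf n}
\newcommand{\dm}{\,d\mathfrak m}

\title[Two rates of degeneracy at an interior point]{The small-time null controllability threshold for parabolic equations with two rates of degeneracy at a single interior point}
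\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the equation
$\partial_tz-\Div_x(\rho^\alpha\nabla_xz)-\Div_y(\rho^\beta\nabla_yz)=\chi_\om f$
with Dirichlet conditions in a smooth bounded domain of $\R^k\times\R^m$ containing the origin. Here $\rho^2=|x|^{2\mu}+|y|^{2\nu}$, with $\mu,\nu$ positive integers, $\alpha,\beta\ge0$, and the open set $\om$ stays away from the origin. Put $a=1/\mu-\alpha/2$ and $b=1/\nu-\beta/2$. We prove that null controllability holds in every time if and only if $a+b>0$. When $\rho$ is the Euclidean distance this reads $\alpha+\beta<4$, so one of the exponents may exceed the classical limit $2$. We also show that the blow-up exponent of the logarithm of the control cost is $(|a|+|b|)/(a+b)$. The main tools are a Carleman estimate with an almost logarithmic weight and a complex dilation. In addition, we obtain null controllability from any open set for the diffusion $|X|^\alpha A_0(X)$, with $0<\alpha<2$ and $A_0$ smooth and uniformly elliptic, in dimension at least two.
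\end{abstract}

\maketitle

\section{Introduction}

A uniformly parabolic equation with smooth coefficients can be driven to zero in any time from any open set (see \cite{FI,LR}). If the diffusion vanishes outside the control region, this may fail, and a basic problem is to decide how much degeneracy is allowed. Carleman estimates are the usual tool for positive results.

Two thresholds are classical. For the one-dimensional operator $\partial_x(x^\alpha\partial_x)$, which degenerates at the boundary, null controllability holds exactly when $\alpha<2$ (see \cite{CMV}, and \cite{CMV2} for planar domains). For the Grushin operator $\partial_x^2+|x|^{2\gamma}\partial_y^2$, controlled away from the line $x=0$, it holds in every time exactly when $\gamma<1$ (see \cite{BCG}, and \cite{Ko} for $\gamma=1$). Degeneracy at an interior point of an interval was studied in \cite{CFM}, and isotropic degeneracy along a side of a square in \cite{YGSZ}. For analytic hypoelliptic sums of squares of step $j$, the lower bound $e^{-C\lambda^{j/2}}$ for eigenfunctions on open sets was proved in \cite{LL}. When $j\ge2$, this rate is too weak for the Lebeau--Robbiano method.

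Degeneracy at a single interior point in dimension $N\ge2$ was considered by Wu, Hu, Liu and Yang \cite{WHLY}, for the diffusion $|X|^\alpha A_0(X)$ with $0<\alpha<2$. They obtained null controllability when the control region contains the origin, and approximate controllability when it does not. In the second case they compare the mass of a solution in a small ball with its mass outside. The radius of the ball depends on the solution, so no observability inequality results. Later, Yang, Guo and Zhong \cite{YGZ} obtained null controllability from an arbitrary open set for $A_0=I$ and $0<\alpha<2$.

In these two works all directions degenerate at the same rate, and the range of exponents is the one-dimensional one. In this paper we let two groups of variables degenerate at different rates, and we find the exact range of small-time null controllability. For
\[
\Div_x(|X|^\alpha\nabla_x)+\Div_y(|X|^\beta\nabla_y),\qquad X=(x,y),\quad \alpha,\beta\ge0,
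\]
it is $\alpha+\beta<4$. Thus diffusion in one group of directions compensates for more than quadratic degeneracy in the other, up to a definite limit. The general criterion contains the isotropic threshold $\alpha<2$, and it has the Grushin threshold as a formal limit.

The main difficulty arises when the origin is infinitely far away along the slow directions, which in the example means $\beta\ge2$. Low frequency functions can then concentrate in a long thin channel around $\{x=0\}$. At spectral level $\lambda$, information has to cross about $\log\lambda$ dyadic scales to reach the end of the channel. A Carleman weight that gains a fixed factor at each scale loses a power of $\lambda$ and misses the threshold. We use instead an arbitrarily small power of a gauge modelled on the Grushin gauge of \cite{Ga}, with a correction that is very convex across the channel. Sums of eigenfunctions are treated as solutions of one elliptic system, whose potential is an almost normal weighted shift. The innermost region is handled by a version of the mass comparison of \cite{WHLY} that is uniform on spectral subspaces.

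The other ingredients have classical sources. Away from the origin we use the inequalities of \cite{LR,JL}. For milder degeneracy we combine them with a Rellich--Morawetz multiplier and pass from waves to heat, in the spirit of \cite{Ru}. The negative results use dilation analyticity \cite{AC} and, in one case, an Agmon estimate \cite{Ag}.

The paper is organized as follows. Section 2 states the results. Section 3 contains the functional setting and three lemmas. In Section 4 we prove the positive results, in two cases. In Section 5 we prove the negative results and the lower bound for the cost.

\section{Main results}

Let $\Om\subset\R^N$, $N\ge2$, be a bounded connected open set with $C^\infty$ boundary and $0\in\Om$. Let $\om\subset\Om$ be open and nonempty. Consider
\begin{equation}\label{eq}
\begin{cases}
\partial_tz-\Div(A\nabla z)=\chi_\om f,&\text{in }\Om\times(0,T),\\
z=0,&\text{on }\partial\Om\times(0,T),\\
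z(0)=z_0,&\text{in }\Om.
\end{cases}
\end{equation}
Throughout, the symmetric matrix $A$ is bounded, and it is smooth and positive definite on $\overline\Om\setminus\{0\}$. For small $\delta>0$ we write
\[
\Om_\delta=\{|X|<\delta\},\qquad \Om^\delta=\{X\in\Om:|X|>\delta\}.
\]
Let $L=-\Div(A\nabla\cdot)$ be the Dirichlet realization defined in Section 3, and let $E_\lambda$ be its spectral subspace for $[0,\lambda]$. An unlabelled norm is the $L^2$ norm. Let $\cC(T)\in(0,\infty]$ be the best constant in
\[
\|e^{-TL}u_0\|\le\cC(T)\,\|e^{-tL}u_0\|_{L^2(\om\times(0,T))},\qquad u_0\in L^2(\Om).
\]
By duality, \eqref{eq} is null controllable in time $T$ if and only if $\cC(T)<\infty$. In that case $\cC(T)$ is the cost of driving data of norm one to zero with $L^2$ controls.

Our main object is the following family. Write $X=(x,y)\in\R^k\times\R^m$ with $k,m\ge1$. For positive integers $\mu,\nu$ and real $\alpha,\beta\ge0$, let
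\begin{equation}\label{model}
A=\diag(\rho^\alpha I_k,\ \rho^\beta I_m),\qquad \rho=\big(|x|^{2\mu}+|y|^{2\nu}\big)^{1/2}.
\end{equation}
The \emph{indices} of $x$ and $y$ are
\[
a=\frac1\mu-\frac\alpha2,\qquad b=\frac1\nu-\frac\beta2.
\]
In the metric $A^{-1}$, the shell $\{R<\rho<2R\}$ has size $R^a$ in the $x$ directions and $R^b$ in the $y$ directions. When $a+b>0$ we set
\[
\kappa=\frac{|a|+|b|}{a+b}\ge1,\qquad \sigma=\frac{\kappa}{1+\kappa}\in\Big[\frac12,1\Big).
\]

\subsection{Null controllability for the case of \texorpdfstring{$a+b>0$}{a+b>0}}

\begin{theorem}\label{T1}
Let $A$ be given by \eqref{model} with $a+b>0$. For every $\eps>0$ there is $C$ such that
\begin{equation}\label{spec}
\|u\|\le e^{C\lambda^{\sigma+\eps}}\|u\|_{L^2(\om)},\qquad u\in E_\lambda,\quad\lambda\ge1.
\end{equation}
System \eqref{eq} is null controllable in every time, and $\cC(T)\le\exp(CT^{-\kappa-\eps})$ for $T\le1$. If $a>0$ and $b>0$, one can take $\eps=0$.
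\end{theorem}

The last assertion comes from a result which does not need the form \eqref{model}.

\begin{theorem}\label{T2}
Suppose that there are a constant positive definite diagonal matrix $M$ and numbers $c_0,C_0>0$ such that, in a punctured neighbourhood of $0$,
\begin{equation}\label{vir}
c_0A\le MA+AM-(MX\cdot\nabla)A\le C_0A.
\end{equation}
Then $\|u\|\le e^{C\sqrt\lambda}\|u\|_{L^2(\om)}$ for $u\in E_\lambda$ and $\lambda\ge1$. System \eqref{eq} is null controllable in every time, and $\cC(T)\le e^{C/T}$ for $T\le1$.
\end{theorem}

Condition \eqref{vir} holds with $M=I$ for $A=|X|^\alpha A_0(X)$, if $0<\alpha<2$ and $A_0$ is smooth and positive definite on $\overline\Om$. So the equation of \cite{WHLY} is null controllable from every open set, provided $A_0$ and $\partial\Om$ are smooth.

\subsection{Lack of null controllability and sharpness of the cost}

\begin{theorem}\label{T3}
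Let $A$ be given by \eqref{model}, and let $0\notin\overline\om$.
\begin{itemize}
\item[(i)] If $a+b<0$, then $\cC(T)=\infty$ for all $T>0$.
\item[(ii)] If $a+b=0$, then $\cC(T)=\infty$ for all small $T$. This holds for all $T>0$ if $a=b=0$, or if the variable with negative index has dimension at least two.
\item[(iii)] If $a+b>0$, then $\cC(T)\ge\exp(cT^{-\kappa})$ for some $c>0$ and all small $T$.
\end{itemize}
\end{theorem}

Theorems \ref{T1} and \ref{T3} give the following classification.

\begin{corollary}
Let $A$ be given by \eqref{model}, and let $0\notin\overline\om$. Then \eqref{eq} is null controllable in every time if and only if
\[
\frac{\alpha+\beta}2<\frac1\mu+\frac1\nu.
\]
In that case
\[
\lim_{T\to0}\frac{\log\log\cC(T)}{\log(1/T)}=\frac{|a|+|b|}{a+b}.
\]
\end{corollary}

\begin{remark}
For $\Delta_x+\Div_y\big((|x|^2+|y|^{2\nu})^\gamma\nabla_y\big)$ the condition is $\gamma<1+1/\nu$, which tends to the condition of \cite{BCG} as $\nu\to\infty$. In particular, adding $y^{2\nu}$ to the coefficient $x^2$ of the Grushin operator restores small-time null controllability, however large $\nu$ is. On the other hand, $\partial_x^2+\partial_y((x^2+y^2)^3\partial_y)$ has polynomial coefficients and compact resolvent, and is elliptic except at one point. Its heat equation is not null controllable in any time when $0\notin\overline\om$.
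\end{remark}

\begin{remark}
We do not decide controllability in large time when $a+b=0$ and the variable with negative index is one-dimensional. For three or more rates we only have Theorem \ref{T2}, which covers $\diag(|X|^{\alpha_1},\dots,|X|^{\alpha_N})$ with $0\le\alpha_i<2$.
\end{remark}

\section{Well-posedness and preliminary results}

\subsection{The solution space}

Let $B[u,v]=\int_\Om A\nabla u\cdot\nabla v\,dX$ and $B[u]=B[u,u]$. This form is closable on $C_0^\infty(\Om)$, because it controls the gradient in $L^2(\Om^\delta)$ for each $\delta$. We denote the domain of its closure by $\cH_0^1(\Om)$ and the associated self-adjoint operator by $L$. For $z_0\in L^2(\Om)$ and $f\in L^2(\Om\times(0,T))$, Duhamel's formula gives the unique weak solution of \eqref{eq} in $C([0,T];L^2(\Om))\cap L^2(0,T;\cH_0^1(\Om))$.

The first lemma is a variant of the Hardy inequality in \cite[Lemma 3.1]{WHLY}.

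\begin{lemma}\label{hardy}
Let $M\ne0$ be a nonnegative diagonal matrix. Suppose that, for some $c\in(0,\frac12]$,
\begin{equation}\label{len}
|MX\cdot Y|^2\le C|X|^{c}A(X)Y\cdot Y,\qquad X\in\Om\setminus\{0\},\quad Y\in\R^N.
\end{equation}
Then $\int_\Om|X|^{-c}u^2\le CB[u]$ on $\cH_0^1(\Om)$, and $L$ has compact inverse.
\end{lemma}

\begin{proof}
We have $\Div(|X|^{-c}MX)\ge\frac12(\tr M)|X|^{-c}$. For $u\in C_0^\infty(\Om)$, integration by parts gives
\[
\int|X|^{-c}u^2\le C\int|X|^{-c}|u|\,|MX\cdot\nabla u|.
\]
The inequality follows from Cauchy--Schwarz, \eqref{len} and density. It implies $\|u\|^2_{L^2(\Om_\delta)}\le C\delta^cB[u]$. Together with Rellich's theorem on $\Om^\delta$, this gives compactness.
\end{proof}

For \eqref{model} we have $|x|^2\le\rho^{2a}\rho^\alpha$. Hence the lemma applies with $M=\diag(I_k,0)$ whenever $a>0$.

\subsection{Two estimates for low frequencies}

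The next lemma replaces the solution-dependent radius of \cite[Lemma 4.3]{WHLY} by a radius that depends only on $\lambda$.

\begin{lemma}\label{core}
Let $A$ be given by \eqref{model} with $a>0$. There are $c,C>0$ such that, with $r=c\lambda^{-1/(2a)}$,
\[
\|u\|\le C\|u\|_{L^2(\Om\cap\{\rho\ge r\})},\qquad u\in E_\lambda,\quad\lambda\ge1.
\]
\end{lemma}

\begin{proof}
The identity $k\|v\|^2=-2(v,x\cdot\partial_xv)$ gives $\|v\|\le2\|x\cdot\partial_xv\|$ on $\cH_0^1(\Om)$. Take $v=\chi(\rho/r)u$, where $\chi$ is smooth, equals $1$ on $[0,1]$ and vanishes on $[2,\infty)$. Since $|x\cdot\partial_x\rho|\le\mu\rho$ and $|x|^2\le\rho^{2a+\alpha}$,
\[
\|u\|_{L^2(\{\rho<r\})}\le Cr^aB[u]^{1/2}+C\|u\|_{L^2(\Om\cap\{\rho\ge r\})}.
\]
As $B[u]\le\lambda\|u\|^2$, the first term on the right is at most $\frac12\|u\|$ for small $c$.
\end{proof}

We shall use two known results.
\begin{itemize}
\item[(K1)] Let $\delta$ be small. There are $C$ and $\vartheta\in(0,1)$ such that every $H^2$ solution of $\partial_s^2F+\Div(A\nabla F)=0$ in $\Om^{\delta/2}\times(0,3)$ which vanishes on $\partial\Om\times(0,3)$ and at $s=0$ satisfies
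\[
\|F\|_{H^1(\Om^\delta\times(1,2))}\le C\|F\|_{H^1(\Om^{\delta/2}\times(0,3))}^{1-\vartheta}\|\partial_sF(\cdot,0)\|_{L^2(\om\cap\Om^\delta)}^\vartheta.
\]
This is the chain of local interpolation inequalities of \cite{LR} (see also \cite{JL}). It applies because $\Om^{\delta/2}$ is connected and $A$ is smooth and uniformly elliptic there.
\item[(K2)] Let $0<s<1$. If $\|u\|\le e^{C\lambda^s}\|u\|_{L^2(\om)}$ on $E_\lambda$ for all $\lambda\ge1$, then $\cC(T)<\infty$ for all $T$, and $\cC(T)\le\exp(C'T^{-s/(1-s)})$ for $T\le1$ (see \cite{Mi}).
\end{itemize}

\begin{lemma}\label{outer}
Assume that $L$ has compact inverse. Let $\delta$ be small and $R>0$. There are $C,\vartheta>0$ such that, for $\lambda\ge1$ and $u\in E_\lambda$ with $\|u\|=1$, the entire function $F(s)=L^{-1/2}\sinh(s\sqrt L)u$ satisfies
\[
\|F(s)\|_{H^1(\Om^\delta)}\le e^{C\sqrt\lambda}\|u\|_{L^2(\om)}^\vartheta,\qquad s\in\mathbb C,\quad|s|\le R.
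\]
\end{lemma}

\begin{proof}
For $|s|\le R+3$, both $F$ and $F'$ are bounded by $e^{C\sqrt\lambda}$ in $H^1(\Om^{\delta/2})$. With norms in $H^1(\Om^\delta)$,
\[
\sup_{[1,2]}\|F\|^2\le\int_1^2\big(\|F\|^2+2\|F\|\|F'\|\big)ds.
\]
So (K1) gives the assertion for $s\in[1,2]$. The function $\log\|F(s)\|_{H^1(\Om^\delta)}$ is subharmonic. The two-constants theorem in $\{|s|<R+3\}\setminus[1,2]$ gives the assertion for $|s|\le R$, with a smaller $\vartheta$.
\end{proof}

\section{Multiplier and Carleman estimates}

By (K2), it is enough to prove the spectral inequalities in Theorems \ref{T1} and \ref{T2}. From now on we assume $a\ge b$ in \eqref{model}, exchanging $x$ and $y$ if necessary. There are two cases.

\subsection{The case of \texorpdfstring{$b>0$}{b>0}}

Take $M=\diag(\mu^{-1}I_k,\nu^{-1}I_m)$. Then $MX\cdot\nabla\rho=\rho$, and the middle matrix in \eqref{vir} is $\diag(2a\rho^\alpha I_k,2b\rho^\beta I_m)$. Thus this case of Theorem \ref{T1} follows from Theorem \ref{T2}.

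\begin{proof}[Proof of Theorem \ref{T2}]
Let $\Theta=A^{-1}MX\cdot MX$. Testing \eqref{vir} with the vector $A^{-1}MX$ gives $MX\cdot\nabla\Theta\ge c_0\Theta$ near $0$. Integrating along the curves $e^{-sM}X$, we get $\Theta\le C|X|^c$ for some $c\in(0,\frac12]$. Hence \eqref{len} holds and Lemma \ref{hardy} applies.

Choose $\delta$ so that \eqref{vir} holds in $\Om_\delta\setminus\{0\}$. Let $Z\in C_0^\infty(\Om;\R^N)$ equal $MX$ in $\Om_\delta$, and let $\Phi_s$ be its flow. A change of variables gives $B[u\circ\Phi_s,v\circ\Phi_s]=\int A_s\nabla u\cdot\nabla v$, where
\[
\dot A:=\partial_sA_s|_{s=0}=DZ\,A+A\,DZ^{T}-(Z\cdot\nabla)A-(\Div Z)A.
\]
By \eqref{vir}, $\pm\dot A\le CA$. The group property then gives $e^{-C|s|}A\le A_s\le e^{C|s|}A$. So composition with $\Phi_s$ is a strongly continuous group on $\cH_0^1(\Om)$, and by \eqref{len} its orbits are differentiable in $L^2$. For $v\in D(L)$,
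\[
(Lv,v\circ\Phi_s-v\circ\Phi_{-s})=\int(A_s-A)\nabla v\cdot\nabla(v\circ\Phi_{-s}).
\]
Dividing by $s$ and letting $s\to0$, we obtain
\begin{equation}\label{rellich}
2(Lv,Z\cdot\nabla v)=\int\dot A\nabla v\cdot\nabla v.
\end{equation}

Let $u\in E_\lambda$ with $\|u\|=1$, and let $W(t)=L^{-1/2}\sin(t\sqrt L)u$. Then $\|W_t\|^2+B[W]=1$. The function
\[
\Psi(t)=-\big(W_t,\ 2Z\cdot\nabla W+(\Div Z-c_0/2)W\big)
\]
is bounded independently of $t$, $u$ and $\lambda$, by \eqref{len} and Lemma \ref{hardy}. Note that $\Div Z$ is constant in $\Om_\delta$. By \eqref{rellich} and \eqref{vir},
\begin{align*}
\Psi'&=\frac{c_0}2\|W_t\|^2+\int\Big(\dot A+\big(\Div Z-\tfrac{c_0}2\big)A\Big)\nabla W\cdot\nabla W+\int WA\nabla W\cdot\nabla\Div Z\\
&\ge\frac{c_0}2-C\|W\|_{H^1(\Om^\delta)}^2.
\end{align*}
Integration over a fixed long interval $(0,T_0)$ gives $1\le C\sup_{(0,T_0)}\|W\|_{H^1(\Om^\delta)}$. Since $W(t)=-iF(it)$, Lemma \ref{outer} yields $1\le e^{C\sqrt\lambda}\|u\|^\vartheta_{L^2(\om)}$.
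\end{proof}

\subsection{The case of \texorpdfstring{$b\le0<a+b$}{b<=0<a+b}}

Here $\sigma=(a-b)/(2a)$. Fix $\eps\in(0,1)$. Constants may depend on $\eps$ but not on $\lambda$. The notation below and Lemma \ref{weights} only require $a>0\ge b$.

Put $\gamma=(\beta-\alpha)/2$, so that $1+\mu\gamma=\mu(a+\beta/2)>0$. Introduce
\[
\mathfrak g=\rho^{2\gamma}dx^2+dy^2,\qquad d\mathfrak m=\rho^\beta dX,\qquad V=\rho^{-\beta},\qquad \Delta=V\Div(A\nabla\cdot).
\]
For the rest of this subsection, gradients, Hessians and products of tangent vectors refer to $\mathfrak g$, while $|x|$ and $|y|$ remain Euclidean. Thus $\int v\Delta u\dm=-\int\nabla u\cdot\nabla v\dm$ for test functions. We take components in the orthonormal frame $e_i=\rho^{-\gamma}\partial_{x_i}$, $\partial_{y_j}$, and we write $Y=(Y_x,Y_y)$ and $\nabla=(\nabla_x,\nabla_y)$.

Define
\[
w=\frac{\rho^{\gamma+1/\mu}}{1+\mu\gamma},\qquad \ell=\rho^{1/\nu},\qquad \xi=\frac w\ell,\qquad d=(w^2+|y|^2)^{1/2},\qquad p=\frac{|x|}{\rho^{1/\mu}}.
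\]
The functions $w$ and $\ell$ are the width and the length of the channel at level $\rho$. Their ratio $\xi\asymp\rho^{a-b}$ tends to zero at the origin. We work in a small set $\{0<\rho<\rho_0\}\subset\Om$ on which $\xi\le1$, so that $w\le d\le2\ell$.

We call a function \emph{homogeneous} if it is smooth on $\R^N\setminus\{0\}$ and homogeneous under $(x,y)\mapsto(R^{1/\mu}x,R^{1/\nu}y)$. For such a function, each $e_i$ costs a factor $w^{-1}$ and each $\partial_{y_j}$ costs a factor $\ell^{-1}$. We write $f\in\cO(G)$ if, for each $j\ge0$, the frame derivatives of $f$ of order $j$ are bounded by $C_jGw^{-j}$. For example, $\nabla w,\nabla d\in\cO(1)$ and $d^s\in\cO(d^s)$ for real $s$. If $\nabla f\in\cO(G)$, then $\Delta f\in\cO(G/w)$.

We first construct the weight functions.

\begin{lemma}\label{weights}
There are $\rho_0,c>0$ and smooth functions $K,D$ on $\R^N\setminus\{0\}$, with $w^{1+\eps}\le K\le2w^{1+\eps}$ and $d\le D\le2d$, such that the following holds for $0<\rho<\rho_0$.
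\begin{itemize}
\item[(i)] $\nabla K\in\cO(w^\eps)$, $|\nabla_xK|\ge cw^\eps p$, $|\nabla_yK|\le C\xi w^\eps$, and
\[
\Hess K(Y,Y)\ge w^{\eps-1}\big(c|Y_x|^2-C\xi^2|Y_y|^2\big).
\]
\item[(ii)] $\nabla D\in\cO(1)$, $\frac12\le|\nabla D|^2\le1+\frac\eps4$, $|\nabla_xD|\ge c(w/d)^\eps p$, and
\[
\Hess(D^2/2)(Y,Y)\ge\Big(1-\frac\eps8\Big)|Y|^2+c\Big(\frac dw\Big)^{1-\eps}|Y_x|^2.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $\Hess_x$ be the Hessian on a slice $y=\text{const}$, with the metric $\rho^{2\gamma}dx^2$. Computing the Christoffel symbols of $\mathfrak g$ gives
\begin{equation}\label{hess}
\begin{split}
\Hess f(Y,Y)={}&\Hess_xf(Y_x,Y_x)+\gamma(\partial_y\log\rho\cdot\partial_yf)|Y_x|^2\\
&+2\sum_{i,j}(\partial_{y_j}e_if)(Y_x)_i(Y_y)_j+\partial_y^2f(Y_y,Y_y).
\end{split}
\end{equation}
Hence, if $f$ is positive and homogeneous,
\begin{equation}\label{hom}
\big|\Hess f(Y,Y)-\Hess_xf(Y_x,Y_x)\big|\le Cfw^{-2}\big(\xi|Y_x||Y_y|+\xi^2|Y|^2\big).
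\end{equation}
Let $e_0=\rho^{-\gamma}\partial_{|x|}$. If $f$ is radial in $x$, then $\Hess_xf$ has the radial eigenvalue $e_0^2f$. For $k\ge2$ its other eigenvalue is
\[
(e_0f)\,e_0\log(|x|\rho^\gamma)=(e_0f)\,\frac{1+\mu\gamma p^{2\mu}}{|x|\rho^\gamma},
\]
and the last fraction is positive. A direct computation gives
\begin{equation}\label{e0w}
e_0w=p^{2\mu-1},\qquad p^{2\mu}=1-(|y|/\ell)^{2\nu}.
\end{equation}
In particular $e_0p\ge0$ and $e_0^2w\ge0$.

(i) By these formulas, $\Hess_x(w^{1+\eps})$ is nonnegative, and it is positive definite where $x\ne0$. Moreover, $\Hess_x(w^{1+\eps}p^2)$ is positive definite where $x=0$. Put
\[
K=w^{1+\eps}(1+\delta_1p^2).
\]
For small $\delta_1>0$, $\Hess_xK$ is positive definite on the compact set $\{\rho=1\}$. On that set $e_0K\ge cp$, since $e_0K>0$ for $x\neq0$ and $e_0^2K>0$ at $x=0$. Now (i) follows from homogeneity, \eqref{hom} and Young's inequality, if $\rho_0$ is small.

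(ii) On $y=0$ we have $p=1$ and $|x|\rho^\gamma=(1+\mu\gamma)w$. So $\Hess_x(w^2/2)$ is the identity there. Apply \eqref{hom} to $w^2/2$ and \eqref{hess} to $|y|^2/2$. This gives
\[
\Hess(d^2/2)(Y,Y)=|Y|^2+H(Y_x,Y_x)+O(\xi)|Y|^2,
\]
where the entries of $H$ are homogeneous of degree zero and vanish on $y=0$. Therefore
\[
|H|\le C|y|/\ell\le C(d/\ell)^{1-\eps}=C\xi^{1-\eps}(d/w)^{1-\eps}.
\]
Also $d\nabla d=w\nabla w+(0,y)$ and $|\nabla_yw|\le C\xi$. By \eqref{e0w},
\begin{equation}\label{gradd}
|\nabla d|^2=1+O(\xi).
\end{equation}
Define
\[
D^2=d^2+2\delta_2Kd^{1-\eps}.
\]
Then $\nabla D\in\cO(1)$ and $|\nabla D|^2=1+O(\delta_2+\xi)$. Since $\Hess(d^2/2)$ is bounded and $w\le d$, we have $\Hess(Kd^{1-\eps})=d^{1-\eps}\Hess K+O(1)$. Using (i) and $(d/w)\xi^2\le2\xi$, we find
\[
\Hess(D^2/2)(Y,Y)\ge(1-C\delta_2-C\xi)|Y|^2+(c\delta_2-C\xi^{1-\eps})(d/w)^{1-\eps}|Y_x|^2.
\]
Finally, $e_0d\ge0$ gives $De_0D\ge\delta_2d^{1-\eps}e_0K\ge c\delta_2d^{1-\eps}w^\eps p$. We obtain (ii) by choosing first $\delta_2$ and then $\rho_0$ small.
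\end{proof}

Next we prove the Carleman estimate. Let $O\subset\{0<\rho<\rho_0\}$ be open. Let $\varphi\in C^\infty(O)$ satisfy $h:=|\nabla\varphi|>0$, and put $\bn=\nabla\varphi/h$. For $\theta\in(0,1]$, we call $\varphi$ \emph{$\theta$-admissible} if there are a smooth function $q$ and a number $c_1>0$ such that
\begin{gather}
\nabla\varphi\in\cO(h),\qquad q\in\cO(|q|),\qquad \frac{c_1h}\ell\le|q|\le\frac h{c_1w},\qquad|\bn_x|\ge\theta p,\label{ad1}\\
\Hess\varphi(Y,Y)\ge q\big(|Y|^2-2(\bn\cdot Y)^2\big)+c_1|q||Y|^2+\theta\frac hw|Y_x|^2.\label{ad2}
\end{gather}

\begin{theorem}[Carleman estimate]\label{carl}
Let $\varphi$ be $\theta$-admissible. Let $\Gamma$ be an operator on a real Hilbert space $\mathfrak h$ with
\[
\|\Gamma\|\le2\lambda,\qquad\|\Gamma^*\Gamma-\Gamma\Gamma^*\|\le4\lambda^2/n_0,\qquad\text{where } n_0\ge\sup_O\ell\sqrt{\lambda V}.
\]
There are $c_2,C>0$, depending only on $A$, $c_1$ and the implied constants in \eqref{ad1}, with the following property. If
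\[
\eta:=\sup_O\frac{w^{-1}+\sqrt{\lambda V}}h\le c_2\theta^3,
\]
then every compactly supported $U\in H^2(O;\mathfrak h)$ satisfies
\begin{equation}\label{CE}
\int|q|e^{2\varphi}\big(|\nabla U|^2+h^2|U|^2\big)\dm\le C\int e^{2\varphi}|\Delta U+V\Gamma U|^2\dm.
\end{equation}
\end{theorem}

\begin{proof}
All integrals and norms in this proof are taken with respect to $\mathfrak m$. Let $\Gamma_\pm=(\Gamma\pm\Gamma^*)/2$ and $v=e^\varphi U$. Then $e^\varphi(\Delta+V\Gamma)U=P_1v+P_2v$, where
\[
P_1v=\Delta v+h^2v+V\Gamma_+v,\qquad P_2v=-2\nabla\varphi\cdot\nabla v-(\Delta\varphi)v+V\Gamma_-v.
\]
Integration by parts gives $(P_1v,P_2v)=T_1+T_2+T_3+T_4$, with
\begin{align*}
T_1&=2\int\Hess\varphi(\nabla v,\nabla v)+2\int\Hess\varphi(\nabla\varphi,\nabla\varphi)|v|^2,\\
T_2&=-\frac12\int(\Delta^2\varphi)|v|^2,\\
T_3&=\int(\nabla\varphi\cdot\nabla V)\langle\Gamma_+v,v\rangle-\int\langle\nabla V\cdot\nabla v,\Gamma_-v\rangle,\\
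T_4&=\frac14\int V^2\big(|\Gamma v|^2-|\Gamma^*v|^2\big).
\end{align*}
We estimate these terms by means of
\[
I=\int|q|\big(|\nabla v|^2+h^2|v|^2\big),\qquad J=\theta\int\frac hw\big(|\nabla_xv|^2+h^2|\bn_x|^2|v|^2\big).
\]

For $T_1$, \eqref{ad2} gives
\[
\tfrac12T_1\ge c_1I+J+\int q\big(|\nabla v|^2-h^2|v|^2\big)-2\int q|\bn\cdot\nabla v|^2.
\]
The first integral on the right equals
\[
-\int q\langle P_1v-V\Gamma_+v,v\rangle-\int\langle\nabla q\cdot\nabla v,v\rangle.
\]
Since $|q|\le C\eta h^2$, $\lambda V\le\eta^2h^2$ and $|\nabla q|\le C\eta h|q|$, its modulus is at most $\frac18\|P_1v\|^2+C\eta I$. For the second integral we use
\[
2h\,\bn\cdot\nabla v=-P_2v-(\Delta\varphi)v+V\Gamma_-v,\qquad|\Delta\varphi|\le C\eta h^2.
\]
Its modulus is therefore at most $C\eta(\|P_2v\|^2+I)$. Thus
\[
T_1\ge2c_1I+2J-\tfrac14\|P_1v\|^2-C\eta\big(\|P_2v\|^2+I\big).
\]

For $T_2$ we use an uncertainty inequality across the channel. The vector field $x\cdot\partial_x$ has length $(1+\mu\gamma)pw$. Apply the identity $k\int G\,dX=-\int x\cdot\partial_xG\,dX$ to $G=\rho^\beta h^2w^{-2}|v|^2$. We get
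\[
\int\frac{h^2}{w^2}|v|^2\le C\int\frac{h^2}{w^2}p|v|^2+C\int\frac{h^2}wp|v||\nabla_xv|.
\]
Now use $Cp\le\frac12+C'p^2$, $hw\ge1$ and $p\le|\bn_x|/\theta$. It follows that
\[
\int\frac{h^2}{w^2}|v|^2\le C\int\frac hw\big(|\nabla_xv|^2+h^2p^2|v|^2\big)\le C\theta^{-3}J.
\]
As $|\Delta^2\varphi|\le Chw^{-3}\le C\eta h^2w^{-2}$, we conclude that $|T_2|\le C\eta\theta^{-3}J$.

For $T_3$, note that $|\nabla_xV|\le CVp/w$ and $|\nabla_yV|\le CV/\ell$. Hence
\begin{align*}
|T_3|&\le C\eta^2\int h^2|v|\Big(\frac pw\big(h|\bn_x||v|+|\nabla_xv|\big)+\frac1\ell\big(h|v|+|\nabla v|\big)\Big)\\
&\le C\eta^2(\theta^{-2}J+I).
\end{align*}
Finally, $\lambda^2V^2/n_0\le(\lambda V)^{3/2}/\ell\le\eta^3h^3/\ell$, so $|T_4|\le C\eta^3I$.

If $c_2$ is small, these four estimates give $\|P_1v+P_2v\|^2\ge c_1I$. Since $e^\varphi|\nabla U|\le|\nabla v|+h|v|$, this proves \eqref{CE}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1} for $b\le0$]
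It suffices to consider large $\lambda$. Let $u\in E_\lambda$ be real with $\|u\|=1$, and let $r$ be as in Lemma \ref{core}. On any region $\{cr\le\rho<\rho_0\}$ we have
\begin{equation}\label{size}
\ell/w\asymp\rho^{b-a}\le C\lambda^\sigma,\qquad \ell\sqrt{\lambda V}=\sqrt\lambda\,\rho^b\le C\lambda^\sigma.
\end{equation}
So on subsets of such a region, $\eta\le C\lambda^\sigma/\inf(h\ell)$.

\emph{Step 1. An elliptic system.} Put $n_0=\lceil\lambda^{\sigma+\eps}\rceil$ and
\[
s_n=2\lambda\min\Big(1,\frac{n+1}{n_0}\Big)^{1/2},\qquad U_0=u,\qquad U_{n+1}=s_n^{-1}LU_n.
\]
Since $n_0!\ge(n_0/e)^{n_0}$, we have
\begin{equation}\label{prod}
s_0\cdots s_{n-1}\ge(2\lambda)^ne^{-n_0/2},\qquad \|U_n\|\le e^{n_0/2}2^{-n}.
\end{equation}
Thus $U=(U_n)_{n\ge0}$ takes values in the space $\mathfrak h$ of square summable sequences. It solves $\Delta U+V\Gamma U=0$, where $(\Gamma U)_n=s_nU_{n+1}$. The commutator $\Gamma\Gamma^*-\Gamma^*\Gamma$ is diagonal, with entries $s_n^2-s_{n-1}^2$ and $s_{-1}=0$. By \eqref{size}, $\Gamma$ satisfies the hypotheses of Theorem \ref{carl}.

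Let $\|U\|_{1,G}^2$ be the sum over $n$ of $\|U_n\|^2_{L^2(G\cap\Om)}$ and the part of the integral $B[U_n]$ over $G\cap\Om$. Each $U_n$ belongs to $E_\lambda$. By Lemma \ref{core},
\begin{equation}\label{low}
\|U\|_{1,\Om}\le C\sqrt\lambda\,\|U\|,\qquad 1\le\|U\|\le C\|U\|_{1,\{\rho\ge r\}}.
\end{equation}
Regard $w$ as a function of $\rho$, and define $r_1\asymp r$ and $d_0\asymp r^{1/\nu}$ by
\[
w(r_1)^{1+\eps}=\tfrac14w(r)^{1+\eps},\qquad(2d_0)^\nu=r_1/4.
\]
In the next two steps $\rho$, $h$ and $|q|$ lie between $\lambda^{-C}$ and $\lambda^C$, and the first two derivatives of the cutoffs are $O(\lambda^C)$.

\emph{Step 2. Propagation along the channel.} Fix $D_0$ with $\{D\le2D_0\}\subset\{\rho<\rho_0\}$, and then a small $\delta$ with $\Om\cap\{D\ge D_0\}\subset\Om^\delta$. Take
\[
O=\{d_0/4<D<2D_0\},\qquad\varphi=\tau(D/d_0)^\eps,\qquad\tau=\lambda^{\sigma+4\eps}.
\]
On $O$ we have $\rho\ge cr$, because $D\le4\ell$. With $G=\eps\varphi/D^2$,
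\[
\Hess\varphi=G\big(\Hess(D^2/2)-(2-\eps)|\nabla D|^2\,\bn\otimes\bn\big),\qquad h\asymp Gd.
\]
By \eqref{size}, $(w/d)^\eps\ge c\lambda^{-\eps}$ on $O$. Lemma \ref{weights}(ii) now shows that $\varphi$ is $\theta$-admissible, with $q=(1-\eps/4)G$ and $\theta=c\lambda^{-\eps}$. The other constants in \eqref{ad1} and \eqref{ad2} do not depend on $\lambda$. Moreover $h\ell\ge c\tau$, so $\eta\le C\lambda^{-4\eps}\le c_2\theta^3$.

Apply \eqref{CE} to $\chi U$, where $\chi\in C_0^\infty(O)$ equals $1$ for $d_0/2\le D\le D_0$. We have $\varphi\ge\tau$ where $d\ge d_0$, and $\varphi\le2^{-\eps}\tau$ where $D\le d_0/2$. On all of $O$,
\[
\varphi\le C\Lambda,\qquad\Lambda:=\lambda^{\sigma+(4+1/(2a\nu))\eps}.
\]
Using \eqref{low} for the inner cutoff term, we obtain
\begin{equation}\label{step2}
\|U\|_{1,\{d\ge d_0\}}\le e^{C\Lambda}\|U\|_{1,\Om^\delta}+e^{-c\tau}\|U\|.
\end{equation}

\emph{Step 3. Propagation across the channel.} Now take
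\[
O=\{\rho>r_1/2,\ d<2d_0\},\qquad\varphi=\tau_1K,\qquad\tau_1=\lambda^\eps w(r)^{-1-\eps}.
\]
On $O$ we have $|y|^\nu\le\rho/2$, and hence $p\ge\frac12$. Also $\sup_O\xi\to0$ as $\lambda\to\infty$, because $w<2d_0$. By Lemma \ref{weights}(i), $h\asymp\tau_1w^\eps$ and $|\bn_y|\le C\xi$. Let $q=-c'\tau_1w^{\eps-1}$. Then
\[
q\big(|Y|^2-2(\bn\cdot Y)^2\big)+\tfrac12|q||Y|^2\le4|q||Y_x|^2-\big(\tfrac12-C\xi^2\big)|q||Y_y|^2.
\]
For small $c'$, Lemma \ref{weights}(i) therefore shows that $\varphi$ is $\theta$-admissible, with $\theta$ and all other constants independent of $\lambda$. Since $r^{1/\nu}/w(r)\asymp\lambda^\sigma$, we have $h\ell\ge c\lambda^{\sigma+\eps}$. Thus $\eta\le C\lambda^{-\eps}\le c_2\theta^3$.

Apply \eqref{CE} to $\chi U$, where $\chi\in C_0^\infty(O)$ equals $1$ on $\{\rho\ge r_1,\ d\le d_0\}$. Here $\varphi\ge\lambda^\eps$ for $\rho\ge r$, and $\varphi\le\lambda^\eps/2$ for $\rho\le r_1$. On all of $O$, $\varphi\le C\lambda^{\sigma+2\eps}$. Therefore
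\begin{equation}\label{step3}
\|U\|_{1,\{\rho\ge r\}}\le e^{C\lambda^{\sigma+2\eps}}\|U\|_{1,\{d\ge d_0\}}+\lambda^Ce^{-\lambda^\eps/2}\|U\|.
\end{equation}

\emph{Step 4. Conclusion.} Insert \eqref{step2} into \eqref{step3}. Since $\tau=\lambda^{\sigma+4\eps}$, the total coefficient of $\|U\|$ tends to zero. By \eqref{low},
\[
1\le\|U\|\le e^{C\Lambda}\|U\|_{1,\Om^\delta}.
\]
In the notation of Lemma \ref{outer}, $L^nu=F^{(2n+1)}(0)$. Cauchy's inequalities give
\[
\|L^nu\|_{H^1(\Om^\delta)}\le(2n+1)!\,e^{C\sqrt\lambda}\|u\|^\vartheta_{L^2(\om)}.
\]
For $n\le n_1$ we combine this with the first bound in \eqref{prod}. For $n>n_1$ we use the second bound in \eqref{prod} and $B[U_n]\le\lambda\|U_n\|^2$. We get
\[
1\le e^{C\Lambda}\Big((2n_1+2)!\,\|u\|_{L^2(\om)}^\vartheta+2^{-n_1}\Big).
\]
Choose $n_1\asymp\Lambda$ so that $e^{C\Lambda}2^{-n_1}\le\frac12$. Then $1\le e^{C\Lambda\log\Lambda}\|u\|_{L^2(\om)}$. Since $\eps$ is arbitrary, \eqref{spec} follows.
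\end{proof}

\section{Lack of null controllability}

We prove Theorem \ref{T3}, still with $a\ge b$. Functions may now be complex valued. Fix a small $\delta$ with $\Om_{3\delta}\subset\Om\setminus\overline\om$. Let $\chi\in C_0^\infty(\Om_{2\delta};[0,1])$ equal $1$ on $\Om_\delta$, and put $\mathcal K=\{\delta<|X|<2\delta\}$.

Suppose that $v_t+Lv=G$ on $(0,T)$ and $v=0$ on $\om\times(0,T)$. Comparing $v$ with $e^{-tL}v(0)$ by Duhamel's formula gives
\begin{equation}\label{test}
\|v(T)\|\le\big(1+\sqrt T\,\cC(T)\big)\int_0^T\|G\|\,dt.
\end{equation}

\subsection{Concentrated solutions}

Let $L_\infty$ be the operator on $L^2(\R^N)$ associated with the closure of the form of \eqref{model} on $C_0^\infty(\R^N)$. Fix a nonzero $\phi\in C_0^\infty(\R^k)$. For $S\ge1$ and small $R>0$, let
\[
u_0=c_{R,S}\,\phi(R^{-1/\mu}x)\,e^{iSl-Sl^2},\qquad l=\log(R^{-1/\nu}|y|),\qquad u(t)=e^{-tL_\infty}u_0,
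\]
where $c_{R,S}$ is chosen so that $\|u_0\|=1$. Under the measure $|u_0|^2dX$, the variable $l$ is Gaussian, with mean $m/(4S)$ and variance $1/(4S)$. Hence, uniformly in $S\ge1$ and small $R$,
\begin{equation}\label{energy}
E:=\|L_\infty^{1/2}u_0\|^2\le C\big(R^{-2a}+S^2R^{-2b}\big),\qquad\|(1-\chi)u_0\|\le Ce^{-S}.
\end{equation}

\begin{lemma}\label{dil}
There are $c,C>0$, independent of $R$, $S$ and $t>0$, such that
\[
\|u(t)\|_{H^2(\mathcal K)}\le Ce^{C/t},\qquad\|u(t)\|_{H^1(\mathcal K)}\le Ce^{C/t-cS}.
\]
\end{lemma}

\begin{proof}
For real $\zeta$, let $(\mathcal U_\zeta v)(x,y)=e^{m\zeta/2}v(x,e^\zeta y)$. This is a unitary group. The operator $L_\zeta=\mathcal U_\zeta L_\infty\mathcal U_\zeta^{-1}$ has the form
\[
\int\rho_\zeta^\alpha|\partial_xv|^2+e^{-2\zeta}\rho_\zeta^\beta|\partial_yv|^2\,dX,\qquad\rho_\zeta^2=|x|^{2\mu}+e^{2\nu\zeta}|y|^{2\nu}.
\]
For complex $|\zeta|\le\zeta_0$ with $\zeta_0\le\frac12$ small, the ratios of these coefficients to their values at $\zeta=0$ are holomorphic and within $\frac12$ of $1$, uniformly in $X$. We thus have a holomorphic family of closed sectorial forms, with a common domain and nonnegative real part. By \cite[Chapters VII and IX]{Ka}, $e^{-tL_\zeta}$ is a contraction which depends holomorphically on $\zeta$.

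The vector $\mathcal U_\zeta u_0$ is entire in $\zeta$, since $\mathcal U_\zeta$ replaces $l$ by $l+\zeta$. Its norm is $\exp(-S\operatorname{Im}\zeta+S(\operatorname{Im}\zeta)^2)$. So
\[
\Phi(\zeta)=(e^{-tL_\zeta}\mathcal U_\zeta u_0)|_{\mathcal K}
\]
is holomorphic with values in $L^2(\mathcal K)$, and
\begin{equation}\label{upper}
\|\Phi(\zeta)\|\le e^{-S\operatorname{Im}\zeta/2},\qquad|\zeta|\le\zeta_0,\quad\operatorname{Im}\zeta\ge0.
\end{equation}

On the other hand, $H(s)=\cosh(s\sqrt{L_\infty})u(t)$ has norm at most $e^{1/(4t)}$ for $|s|\le1$. It solves $\partial_s^2H+\Div(A\nabla H)=0$, and $A$ is analytic and elliptic away from $0$. By the interior analyticity estimates for elliptic equations \cite{MN}, $u(t)=H(0)$ extends holomorphically to a fixed complex neighbourhood of $\overline{\mathcal K}$, with the bound $Ce^{1/(4t)}$. This gives the $H^2$ estimate.

For real $\zeta$ we have $\Phi(\zeta)=(\mathcal U_\zeta u(t))|_{\mathcal K}$. After decreasing $\zeta_0$, the identity theorem shows that $\|\Phi(\zeta)\|\le Ce^{1/(4t)}$ on the whole disc $|\zeta|\le\zeta_0$. Apply the mean value inequality to the subharmonic function $\log\|\Phi\|$ on the circle $|\zeta|=\zeta_0$, using \eqref{upper} on its upper half. We get
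\[
\|u(t)\|_{L^2(\mathcal K)}=\|\Phi(0)\|\le Ce^{C/t-cS}.
\]
Interpolation with the $H^2$ estimate completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{T3}}

Jensen's inequality gives $(u(2T),u_0)\ge e^{-2TE}$. Apply \eqref{test} to $v(t)=\chi u(T+t)$, whose source is supported in $\overline{\mathcal K}$. This gives
\begin{equation}\label{pre}
e^{-2TE}\le\|(1-\chi)u_0\|+C\big(1+\sqrt T\,\cC(T)\big)\int_T^{2T}\|u(t)\|_{H^1(\mathcal K)}dt.
\end{equation}
By \eqref{energy} and Lemma \ref{dil},
\begin{equation}\label{lower}
(1+T)^2\big(1+\cC(T)\big)\ge c\exp\Big(cS-\frac CT-CT\big(R^{-2a}+S^2R^{-2b}\big)\Big).
\end{equation}
The constants do not depend on $T$, $R$ or $S$.

\emph{Proof of} (i). Let $a'=\max(a,0)$. Then $b<0$ and $a'+b<0$. With $S=R^{b-a'}$ we have $S\to\infty$ and $R^{-2a}+S^2R^{-2b}\le2R^{-2a'}=o(S)$ as $R\to0$. So \eqref{lower} gives $\cC(T)=\infty$.

\emph{Proof of} (ii). Suppose first that $a=-b>0$. With $S=R^{-2a}$, the exponent in \eqref{lower} is $(c-2CT)S-C/T$. It tends to infinity as $R\to0$ if $T$ is small.

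If $a=b=0$, take $S=1$ and let $R\to0$. Then $E$ stays bounded, $\|(1-\chi)u_0\|\to0$, and $u_0\rightharpoonup0$ weakly. By the $H^2$ bound of Lemma \ref{dil} and compactness, $u(t)\to0$ in $H^1(\mathcal K)$, boundedly for $t\in[T,2T]$. Hence \eqref{pre} gives $\cC(T)=\infty$ for all $T$.

It remains to treat all $T$ when $a=-b>0$ and $m\ge2$. The Dirichlet realization on the ball $\Om_{3\delta}$ has compact inverse and commutes with rotations of $(y_1,y_2)$. Let $\psi_n$ be a normalized first eigenfunction among the functions of angular frequency $n$ in this plane, and let $\lambda_n$ be its eigenvalue. As a test function, take a fixed rotation invariant bump supported away from $y_1=y_2=0$, rescale it to $\rho\asymp R$ with $R^{-2a}=n$, and multiply it by the angular factor. This gives
\[
\lambda_n\le C\big(R^{-2a}+n^2R^{-2b}\big)\le Cn.
\]
Let $d$ be as in Subsection 4.2. For large $n$ the function $d^{n/4}$ is Lipschitz, and $v=d^{n/4}\psi_n$ has angular frequency $n$. Multiply the eigenvalue equation by $d^{n/2}\overline{\psi_n}$ and take real parts. Since $|y|\le d$, and by \eqref{gradd} with $\delta$ small,
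\[
n^2\int\frac{\rho^\beta}{d^2}|v|^2\le B[v]\le\lambda_n\|v\|^2+\frac{n^2}4\int\frac{\rho^\beta}{d^2}|v|^2.
\]
From $d\le2\ell$ we get $\rho^\beta d^{-2}\ge\frac14\rho^{2a}\ge cd^{2a\nu}$. Thus $\int d^{2a\nu}|v|^2\le Cn^{-1}\|v\|^2$. So half of the mass of $v$ lies in $\{d\le d_n\}$, where $d_n=Cn^{-1/(2a\nu)}$. It follows that $\|v\|^2\le2d_n^{n/2}$. By Caccioppoli's inequality,
\[
\|\psi_n\|_{L^2(\{|X|>\delta/2\})}+\|\psi_n\|_{H^1(\mathcal K)}\le e^{-cn\log n}
\]
for large $n$. Applying \eqref{test} to $e^{-\lambda_nt}\chi\psi_n$, we obtain
\[
e^{-CTn}\le CT\big(1+\sqrt T\,\cC(T)\big)e^{-cn\log n}.
\]
Letting $n\to\infty$ gives $\cC(T)=\infty$.

\emph{Proof of} (iii). If $b<0$, then $\kappa=(a-b)/(a+b)>1$. Take $S=R^{b-a}$ and $R^{a+b}=C_1T$. Then
\[
T\big(R^{-2a}+S^2R^{-2b}\big)=2S/C_1,\qquad S=(C_1T)^{-\kappa}.
\]
For $C_1$ large and then $T$ small, \eqref{lower} gives the assertion.

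If $b\ge0$, then $\kappa=1$. Fix $v_0\in C_0^\infty(\Om_\delta)$ of norm one, and put $\psi=(|X|-\delta)_+$. Since $A$ is bounded, the weighted energy estimate gives $\|e^{s\psi}e^{-tL}v_0\|\le e^{Cs^2t}$ for all $s>0$. Optimizing in $s$, we find $\|e^{-tL}v_0\|_{L^2(\om)}\le e^{-c/t}$. As $\|e^{-TL}v_0\|\to1$ when $T\to0$, we conclude that $\cC(T)\ge e^{c/T}$ for small $T$. \qed

\end{document}
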